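\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Error Bounds for Sparse Matrix-Valued Graphical Models With Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Tugnait's Frobenius-norm error bounds for penalized likelihood estimation of the two Kronecker factors of the inverse spectral density of a matrix-valued Gaussian time series. We give a short, self-contained proof that treats both factors at once. It rests on one two-sided estimate of $\tr A-\ln|I+A|$: the upper half controls the sampling error, and the lower half converts sampling error into estimation error. The hypotheses are unchanged, while the constants and failure probabilities become smaller. A separate lemma justifies running the two stages of the estimator on the same sample, a step that the original argument does not cover.
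\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} zeros of the inverse power spectral density (PSD) of a stationary Gaussian time series determine its conditional independence graph \cite{Dahlhaus}. When each observation is a $p\times q$ matrix, this graph has $pq$ nodes. A Kronecker model replaces it by one graph on $p$ nodes and another on $q$ nodes \cite{Leng}.

For dependent observations, Tugnait \cite{Tugnait24} estimates the two factors by alternately minimizing a penalized frequency-domain likelihood. His main result \cite[Theorem 2]{Tugnait24} bounds the error of either update when the other factor is held near its true value. A bound for two successive updates is then deduced \cite[Theorem 3]{Tugnait24}. Our objective is to prove the main result as directly as possible and to recover its consequences in full.

\subsection{Related Work}

The analysis in \cite{Tugnait24} follows the plan of Lyu et al.\ \cite{Lyu}. It uses six lemmas to convert the complex data into real matrix-normal data and to apply a concentration inequality quoted from \cite{Lyu}. It then carries out the argument of Rothman et al.\ \cite{Rothman} twice. The objective is expanded with a Kronecker-product remainder and is shown to exceed its central value on a small sphere. The second pass also needs a complex Taylor expansion and penalty estimates from \cite{Tugnait22}. Recent work on time series graphs \cite{Tugnait26} uses the same method.

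We know of no other proof of the theorem. For the ordinary graphical lasso there are compact treatments, such as \cite{RH,JvdG,Sun}. These also rely on a local curvature bound. For example, \cite{RH} handles large errors by rescaling, and \cite{Sun} introduces an intermediate estimator close to the target. Concentration is a separate input.

The tools used here are classical. Lemma 1 is an elementary form of the bounds for self-concordant functions \cite[Sec.\ 4.1]{Nesterov}, whose use in statistical error analysis was developed in \cite{Bach}. Lemma 2 is the Chernoff argument for Gaussian quadratic forms, as in \cite{LM}. Cancelling the noise against the penalty off the support is the usual lasso device \cite{Rothman,Negahban}. Lemma 4 combines Gaussian decoupling and a net argument (see \cite{Vershynin}) with Maurey's empirical method, used as in Oliveira's transfer principle \cite[Lemma 5.1]{Oliveira}.

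\subsection{Our Contributions, Outline and Notation}

The proof of the main result, Theorem 2, is simplified in three ways.
\begin{itemize}
\item The two updates are written as one problem, and the two parts of the sparse-group penalty as one norm. Each step is therefore done once.
\item The curvature bound holds on the whole positive definite cone. The error is read off from a scalar inequality, with no localization or matrix Taylor expansion. The same inequality shows that the minimizer exists.
\item The function that measures curvature is also the log moment generating function of a centered complex Gaussian quadratic form. Concentration thus follows from the same lemma, with no real embedding and no quoted tail bound.
\end{itemize}

Secs.\ \ref{SM}--\ref{OPT} describe the model and the estimator. Sec.\ \ref{TA} states Theorems 1--3, numbered as in \cite{Tugnait24}, and the three appendices prove them. Appendix \ref{appC} includes the additional argument for reuse of the sample, which Theorem 2 does not need.

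{\it Notation}. We write $A^*$, $A^\top$, $A^H$ and $|A|$ for the conjugate, transpose, conjugate transpose and determinant of $A$, and $[p]=\{1,\dots,p\}$. The operator norm (Euclidean for vectors) is $\|A\|$ and the Frobenius norm is $\|A\|_F$. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise. For $C\succ0$, let $\|A\|_C=\|C^{1/2}AC^{1/2}\|_F$. For a block-diagonal $X=\diag(X_1,\dots,X_m)$, let $X^{(ij)}=([X_1]_{ij},\dots,[X_m]_{ij})$. A random vector or matrix is {\it standard} if its entries are independent circularly symmetric complex Gaussians with mean zero and variance one.

\section{System Model}\label{SM}

Let $Z(t)\in\mathbb R^{p\times q}$ be a centered stationary Gaussian sequence with
\[
 E\{\vect(Z(t+\nu))\vect(Z(t))^\top\}=\Psi(\nu)\otimes\Sigma ,
\]
where $\Psi(\nu)$ is $q\times q$ and $\Sigma\succ0$ is $p\times p$. Its PSD is $\bar S(f)\otimes\Sigma$, where $\bar S(f)=\sum_\nu\Psi(\nu)e^{-\iota2\pi f\nu}\succ0$ and $\iota=\sqrt{-1}$. Throughout, $\Sigma$ and $\bar S$ denote true values. We observe $Z(0),\dots,Z(n-1)$.

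\section{Penalized Negative Log-Likelihood}

Take $M$ windows of $K$ Fourier frequencies each, with $MK<n/2$. For $k\in[M]$ and $\ell\in[K]$, put
\[
 f_{k\ell}=\frac{(k-1)K+\ell}{n},\qquad
 D_{k\ell}=\frac1{\sqrt n}\sum_{t=0}^{n-1}Z(t)e^{-\iota2\pi f_{k\ell}t}.
\]
The first two assumptions of \cite{Tugnait24} are as follows.
\begin{itemize}
\item[(A1)] $\bar S(f_{k\ell})=S_k$ does not depend on $\ell$.
\item[(A2)] The entries of $\Psi(\nu)$ are absolutely summable in $\nu$.
\end{itemize}
On this basis, \cite{Tugnait24} assigns to the $D_{k\ell}$ their limiting (Whittle) law, both in the likelihood and in the proofs. We use the same model:
\begin{equation}\label{whittle}
 D_{k\ell}=\Sigma^{1/2}G_{k\ell}(S_k^{1/2})^\top,\qquad
 G_{k\ell}\in\mathbb C^{p\times q}\ \text{independent and standard}.
\end{equation}

{\it Remark 1}. All probabilities below refer to (\ref{whittle}). Some such convention is necessary. The spectra $2I_q$ and $(2+\cos2\pi nf)I_q$ both satisfy (A1)--(A2) and give the same law to $n$ consecutive observations. Yet they have $S_k=2I_q$ and $S_k=3I_q$, respectively. $\Box$

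The parameters are a real symmetric $\Omega\succ0$ and a Hermitian $\Gamma=\diag(\Phi_1,\dots,\Phi_M)\succ0$. Their true values are $\Omega^\diamond=\Sigma^{-1}$ and $\Gamma^\diamond=S^{-1}$, where $S=\diag(S_1,\dots,S_M)$. (In \cite{Tugnait24} the $\Phi_k$ are placed side by side, which gives the same Frobenius norm.) The normalized negative log-likelihood and its penalized version are
\begin{align*}
 \mathcal G(\Omega,\Gamma)&=-\frac{\ln|\Omega|}{p}-\frac{\ln|\Gamma|}{Mq}
   +\frac1{MKpq}\sum_{k,\ell}\tr(D_{k\ell}^H\Omega D_{k\ell}\Phi_k^*),\\
 \mathcal L(\Omega,\Gamma)&=\mathcal G(\Omega,\Gamma)+\lambda_p\sum_{i\ne j}|\Omega_{ij}|
   +\lambda_q\sum_{i\ne j}\rho(\Gamma^{(ij)}).
\end{align*}
Here $\alpha\in[0,1]$ is arbitrary and $\rho(v)=\alpha\|v\|_1+(1-\alpha)\sqrt m\,\|v\|$ for $v\in\mathbb C^m$. We use only that $\rho$ is a norm satisfying
\begin{equation}\label{rho}
 \|v\|_1\le\rho(v)\le\sqrt m\,\|v\|.
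\end{equation}

\section{Optimization}\label{OPT}

The two updates are
\[
 \hat\Omega(\Gamma)=\arg\min_\Omega\mathcal L(\Omega,\Gamma)\quad\text{(case (i))},\qquad
 \hat\Gamma(\Omega)=\arg\min_\Gamma\mathcal L(\Omega,\Gamma)\quad\text{(case (ii))}.
\]
Multiply $\mathcal L$ by $p$ in case (i) and by $Mq$ in case (ii), drop constants, and substitute (\ref{whittle}). Both updates then minimize
\begin{equation}\label{F}
 F(X)=-\ln|X|+\tr(\Theta X)+R(X),\qquad R(X)=\lambda\sum_{i\ne j}\rho(X^{(ij)}),
\end{equation}
over block-diagonal $X\succ0$ with $m$ blocks of size $d\times d$, where $X$ is real in case (i). The blocks of $\Theta$ are
\begin{equation}\label{Theta}
 \Theta_k=\frac1N\,C_k^{1/2}Y_kJY_k^HC_k^{1/2},
\end{equation}
where $Y_k$ is a standard $d\times N$ matrix and the symbols have the following meanings.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 &\text{case (i)}&\text{case (ii)}\\ \hline
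 X,\ \lambda&\Omega,\ p\lambda_p&\Gamma,\ Mq\lambda_q\\
 m,\ d,\ N&1,\ p,\ MKq&M,\ q,\ Kp\\
 C=\diag(C_1,\dots,C_m)&\Sigma&S\\
 Y_k&[G_{11}\cdots G_{1K}\ \cdots\ G_{M1}\cdots G_{MK}]&[G_{k1}^\top\cdots G_{kK}^\top]\\
 J&\diag_{j\in[M]}\big(I_K\otimes(S_j^{1/2}\Phi_jS_j^{1/2})^*\big)&I_K\otimes(\Sigma^{1/2}\Omega\Sigma^{1/2})
\end{array}
\]
The factor held fixed enters only through $J$. We set $c=\tr(J)/N$.

\section{Theoretical Analysis}\label{TA}

Let $\bar\Omega(\Gamma)$ and $\bar\Gamma(\Omega)$ minimize $E\{\mathcal G\}$ in one argument with the other fixed.

{\it Theorem 1}. For positive definite $\Gamma$ and $\Omega$,
\[
 \bar\Omega(\Gamma)=\frac{Mq}{\tr(S\Gamma)}\,\Omega^\diamond,\qquad
 \bar\Gamma(\Omega)=\frac{p}{\tr(\Sigma\Omega)}\,\Gamma^\diamond.\quad\bullet
\]

The error bounds require two further assumptions.
\begin{itemize}
\item[(A3)] At most $s_p$ pairs $\{i,j\}$ with $i\ne j$ have $\Omega^\diamond_{ij}\ne0$, and at most $s_q$ such pairs have $[\bar S^{-1}(f)]_{ij}\not\equiv0$. We call these pairs edges.
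\item[(A4)] The eigenvalues of $\Sigma$ lie in $[\beta_{p,\min},\beta_{p,\max}]\subset(0,\infty)$, and those of every $\bar S(f)$ lie in $[\beta_{q,\min},\beta_{q,\max}]\subset(0,\infty)$.
\end{itemize}
Fix $\tau>2$. The constants and rates of \cite{Tugnait24}, with the dependence on $n$ suppressed, are
\begin{align*}
 C_{0p}&=16.8\,\beta_{p,\max}\frac{\sqrt2+\sqrt{\ln(4p^\tau)}}{\sqrt{\ln p}},&
 r_p&=\sqrt{\frac{(p+s_p)\ln p}{MKq}},\\
 C_{0q}&=17.6\,\beta_{q,\max}\frac{2+\sqrt{2\ln(16Mq^\tau)}}{\sqrt{\ln(M^{1/\tau}q)}},&
 r_q&=\sqrt{\frac{M(q+s_q)\ln(M^{1/\tau}q)}{Kp}}.
\end{align*}
We abbreviate
\[
 \epsilon_p=C_{0p}\sqrt{\frac{\ln p}{MKq}},\qquad
 \epsilon_q=C_{0q}\sqrt{\frac{\ln(M^{1/\tau}q)}{Kp}}.
\]

{\it Theorem 2}. Assume (A1)--(A4), with the model (\ref{whittle}).

(i) Fix $\Gamma\succ0$ with $\|\Gamma-\Gamma^\diamond\|_F\le0.1/\beta_{q,\max}$. Suppose that
\[
 \epsilon_p\le p\lambda_p\le\epsilon_p\sqrt{1+p/s_p},\qquad r_p\le\beta_{p,\min}/(34C_{0p}).
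\]
With probability at least $1-\frac12p^{2-\tau}$, the minimizer $\hat\Omega(\Gamma)$ exists, is unique, and obeys
\[
 \|\hat\Omega(\Gamma)-\bar\Omega(\Gamma)\|_F\le\frac{12C_{0p}}{\beta_{p,\min}^2}\,r_p .
\]

(ii) Fix $\Omega\succ0$ with $\|\Omega-\Omega^\diamond\|_F\le0.1/\beta_{p,\max}$. Suppose that
\[
 \epsilon_q\le Mq\lambda_q\le\epsilon_q\sqrt{1+q/s_q},\qquad r_q\le\beta_{q,\min}/(34C_{0q}).
\]
With probability at least $1-\frac12q^{2-\tau}$, the minimizer $\hat\Gamma(\Omega)$ exists, is unique, and obeys
\[
 \|\hat\Gamma(\Omega)-\bar\Gamma(\Omega)\|_F\le\frac{12C_{0q}}{\beta_{q,\min}^2}\,r_q .\quad\bullet
\]

{\it Remark 2}. The conditions on $r_p$ and $r_q$ are those written as $n>N_p$ and $n>N_q$ in \cite{Tugnait24}. The statement there has $17$ in place of $12$, and failure probabilities $p^{2-\tau}+4p^2e^{-KqM}$ and $q^{2-\tau}+16Mq^2e^{-Kp/2}$. Our proof also works verbatim if the two Frobenius balls are enlarged to operator-norm balls of the same radii. $\Box$

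For the two-stage estimator, define
\[
 \gamma_r=1+\frac{\beta_{q,\max}}{\beta_{q,\min}},\qquad
 C_{2p}=\frac{68\gamma_r\sqrt p\,\beta_{p,\max}C_{0p}}{\beta_{p,\min}^2},\qquad
 C_{2q}=\frac{2C_{2p}\|\Gamma^\diamond\|_F}{p}.
\]

{\it Theorem 3}. Suppose that $\|\Omega^\diamond\|_F=1$ and that the hypotheses of Theorem 2(i) hold. Put $\hat\Omega=\hat\Omega(\Gamma)/\|\hat\Omega(\Gamma)\|_F$.

(i) With probability at least $1-\frac12p^{2-\tau}$,
\[
 \|\hat\Omega-\Omega^\diamond\|_F\le4\gamma_r\|\hat\Omega(\Gamma)-\bar\Omega(\Gamma)\|_F
 \le\frac{68\gamma_rC_{0p}}{\beta_{p,\min}^2}\,r_p .
\]

(ii) Suppose also that $\lambda_q$ and $r_q$ are as in Theorem 2(ii), and that $r_p\le p/(2C_{2p})$. With probability at least $1-\frac12p^{2-\tau}-q^{2-\tau}$, the update $\hat\Gamma(\hat\Omega)$ computed from the same sample obeys
\[
 \|\hat\Gamma(\hat\Omega)-\Gamma^\diamond\|_F\le\frac{13C_{0q}}{\beta_{q,\min}^2}\,r_q+C_{2q}r_p .\quad\bullet
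\]

This contains \cite[Theorem 3]{Tugnait24}, which has $17$ in place of $13$. The condition $n>N_{2p}$ of that theorem is not needed. Its condition $r_p\le\max\{U_{1p},U_{2p}\}$ is the one in (ii), because $U_{1p}=p/(2C_{2p})=5\sqrt p\,U_{2p}$.

{\it Remark 3}. In \cite{Tugnait24}, Theorem 3(ii) is obtained by substituting $\hat\Omega$ into Theorem 2(ii). That theorem concerns a nonrandom $\Omega$, and it can fail at a data-dependent point of the ball. To see this, take $M=K=1$, $q=2$, $\Sigma=I_p$ and $\bar S=I_2$, with all four $\beta$'s equal to one. Let $\Omega=I_p+0.1vv^\top$, where $v$ is the normalized real part of the first column of $D_{11}$. As $p\to\infty$, we have $C_{0q}r_q\to0$ and $\bar\Gamma(\Omega)\to I_2$. But the diagonal is not penalized, so $[\hat\Gamma(\Omega)^{-1}]_{11}=[\Theta_1]_{11}\to1.05$ in probability. Lemma 4 supplies the missing step. $\Box$

\section{Conclusions}

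Both updates of the Kronecker estimator solve the same block log-determinant problem, and one two-sided inequality gives both the concentration and the curvature needed to analyze it. This yields the main theorem of \cite{Tugnait24} under its original hypotheses. One further lemma establishes the two-stage bound without sample splitting. As in \cite{Tugnait24}, the analysis is carried out in the Whittle model, and the error of that approximation is not addressed.

\appendices

\section{Proof of Theorem 1}

Since $E\{Y_kJY_k^H\}=\tr(J)I_d$, (\ref{Theta}) gives $E\{\Theta\}=cC$. The function $-\ln|X|+c\tr(CX)$ is strictly convex and is stationary at
\[
 \bar X=(cC)^{-1}.
\]
Finally, $c=\tr(S\Gamma)/(Mq)$ in case (i) and $c=\tr(\Sigma\Omega)/p$ in case (ii). $\Box$

\section{Technical Lemmas and Proof of Theorem 2}

We treat both cases together. The symbols $\epsilon,s,r,C_0,\beta_{\min},\beta_{\max}$ carry the subscript $p$ in case (i) and $q$ in case (ii). So does $\theta:=C_0r/\beta_{\min}$. The hypotheses on $\lambda$ and $r$ become
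\begin{equation}\label{hyp}
 \epsilon\le\lambda,\qquad s\lambda^2\le(d+s)\epsilon^2,\qquad
 \theta=\frac{\epsilon\sqrt{m(d+s)}}{\beta_{\min}}\le\frac1{34}.
\end{equation}

{\it Lemma 1}. For Hermitian $A\succ-I$, let $h(A)=\tr A-\ln|I+A|$. Then
\[
 h(A)\ge\frac{\|A\|_F^2}{2(1+\|A\|)},\qquad\text{and}\qquad
 h(A)\le\|A\|_F^2\ \text{ if }\|A\|\le\tfrac12.\quad\bullet
\]

{\it Proof}. An eigenvalue $\mu$ of $A$ contributes
\[
 \mu-\ln(1+\mu)=\mu^2\int_0^1\frac{v\,dv}{1+v\mu}.
\]
The denominator is positive and lies between $1-\|A\|$ and $1+\|A\|$. $\Box$

The upper bound gives concentration.

{\it Lemma 2}. Let $g$ be a standard vector. Let $B$ be a square matrix of rank at most $N$ with $\|B\|\le\sigma$. For $0<L\le N/4$,
\[
 P\big(|g^HBg-\tr B|>3\sigma\sqrt{NL}\,\big)\le4e^{-L}.\quad\bullet
\]

{\it Proof}. For $\omega\in\{\pm1,\pm\iota\}$, let $A$ be the Hermitian part of $\omega\sigma^{-1}\sqrt{L/N}\,B$. Then $\|A\|\le\frac12$ and $\|A\|_F^2\le L$. In an eigenbasis of $A$, the squared moduli of the coordinates of $g$ are independent unit exponentials. Hence, by Lemma 1,
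\[
 E\{e^{g^HAg-\tr A}\}=\frac{e^{-\tr A}}{|I-A|}=e^{h(-A)}\le e^L .
\]
By Markov's inequality, $g^HAg-\tr A\le2L$ except with probability $e^{-L}$. Equivalently, $\mathrm{Re}\{\omega(g^HBg-\tr B)\}\le2\sigma\sqrt{NL}$. Combine the four values of $\omega$ and use $2\sqrt2<3$. $\Box$

The lower bound gives a deterministic error estimate. Theorem 2 uses only the case $\zeta=0$.

{\it Lemma 3}. Assume (A3), (A4) and (\ref{hyp}). Let $c\ge0.9$, $\bar X=(cC)^{-1}$ and $0\le\zeta\le\frac1{15}$. Suppose that
\begin{equation}\label{noise}
 |\tr((\Theta-cC)\Delta)|\le\epsilon\|\Delta\|_1+\zeta c\|\Delta\|_C
\end{equation}
for all Hermitian block-diagonal $\Delta$. Then $F$ has a unique minimizer $\hat X$, and
\begin{equation}\label{det}
 0.9\,\beta_{\min}\|\hat X-\bar X\|_F\le c\|\hat X-\bar X\|_C\le10\theta+3\zeta.\quad\bullet
\end{equation}

{\it Proof}. Take any feasible $X=\bar X+\Delta$ with $F(X)\le F(\bar X)$. Put $A=\bar X^{-1/2}\Delta\bar X^{-1/2}$ and
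\[
 x=\|A\|_F=c\|\Delta\|_C\ge0.9\,\beta_{\min}\|\Delta\|_F .
\]
By (\ref{F}), $F(X)-F(\bar X)=h(A)+\tr((\Theta-cC)\Delta)+R(X)-R(\bar X)$. Therefore
\[
 h(A)\le\zeta x+\big[\epsilon\|\Delta\|_1+R(\bar X)-R(X)\big].
\]
By (\ref{rho}), the triangle inequality and $\epsilon\le\lambda$, position $(i,j)$ contributes to the bracket at most
\begin{itemize}
\item $\epsilon\sqrt m\,\|\Delta^{(ij)}\|$ at each of the $d$ diagonal positions;
\item $2\lambda\sqrt m\,\|\Delta^{(ij)}\|$ at each of the at most $2s$ edge positions;
\item zero elsewhere, since there $\bar X^{(ij)}=0$.
\end{itemize}
By the Cauchy--Schwarz inequality and (\ref{hyp}), the bracket is at most
\[
 \sqrt{m(d\epsilon^2+8s\lambda^2)}\,\|\Delta\|_F\le3\theta\beta_{\min}\|\Delta\|_F\le\tfrac{10}3\theta x .
\]
With $\kappa=\frac{10}3\theta+\zeta\le\frac16$, Lemma 1 now gives
\[
 \frac{x^2}{2(1+x)}\le\kappa x,\qquad\text{so}\qquad x\le3\kappa\le\tfrac12 .
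\]
The set $\{x\le\frac12\}$ is compact and consists of positive definite matrices, so $F$ attains its minimum. The minimizer is unique by strict convexity. It satisfies $x\le3\kappa$, which is (\ref{det}). $\Box$

{\it Proof of Theorem 2}. At the true value of the fixed factor, $J=I$. Thus $\|J-I\|\le\beta_{q,\max}\|\Gamma-\Gamma^\diamond\|\le0.1$ in case (i), and $\|J-I\|\le\beta_{p,\max}\|\Omega-\Omega^\diamond\|\le0.1$ in case (ii). In particular, $0.9\le c\le1.1$.

Let $L=\lceil\ln(8md^\tau)\rceil\le2+\ln(4md^\tau)$. The definition of $\epsilon$, followed by (\ref{hyp}), gives
\begin{equation}\label{L}
 16\beta_{\max}\sqrt{L/N}\le\epsilon,\qquad 16\sqrt{mdL/N}\le\theta\le\tfrac1{34}.
\end{equation}
Hence $L\le N/4$. Let $v_i$ be the $i$th column of $C_k^{1/2}$, so that $\|v_i\|^2\le\beta_{\max}$. By (\ref{Theta}),
\[
 N[\Theta_k-cC_k]_{ij}=g^HBg-\tr B,\qquad g=\vect(Y_k),\quad B=J^\top\otimes v_jv_i^H .
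\]
Here $B$ has rank at most $N$ and norm at most $1.1\beta_{\max}$. Apply Lemma 2 to each of the $md^2$ entries. Except with probability $4md^2e^{-L}\le\frac12d^{2-\tau}$,
\begin{equation}\label{entry}
 \|\Theta-cC\|_\infty\le3.3\,\beta_{\max}\sqrt{L/N}\le\epsilon/4 .
\end{equation}
Then (\ref{noise}) holds with $\zeta=0$, and Lemma 3 yields
\[
 \|\hat X-\bar X\|_F\le\frac{10\theta}{0.9\,\beta_{\min}}\le\frac{12C_0}{\beta_{\min}^2}\,r .\qquad\Box
\]

\section{Proof of Theorem 3}\label{appC}

{\it Proof of Theorem 3(i)}. Work on the event (\ref{entry}) for case (i). By (\ref{det}),
\begin{equation}\label{first}
 c\,\hat\Omega(\Gamma)=\Omega^\diamond+\Sigma^{-1/2}A\Sigma^{-1/2},\qquad
 x:=\|A\|_F\le10\theta_p<\tfrac13 .
\end{equation}
The matrix $\hat\Omega$ is the point of the Frobenius unit sphere nearest to $c\,\hat\Omega(\Gamma)$, and $\Omega^\diamond$ lies on that sphere. Hence
\[
 \|\hat\Omega-\Omega^\diamond\|_F\le2\|c\,\hat\Omega(\Gamma)-\Omega^\diamond\|_F
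 =2c\,\|\hat\Omega(\Gamma)-\bar\Omega(\Gamma)\|_F .
\]
Since $2c\le2.2\le4\gamma_r$, the claim follows from Theorem 2(i). For later use, the last display and (\ref{first}) also give
\begin{equation}\label{sharp}
 \|\hat\Omega-\Omega^\diamond\|_F\le20\,\theta_p/\beta_{p,\min}.\qquad\Box
\end{equation}

From now on, assume the hypotheses of Theorem 3(ii). Let $L$ and $\Theta=\Theta(\Omega)$ be those of case (ii). The two cases of (\ref{L}) show that
\begin{equation}\label{K}
 \frac{16}{\sqrt K}\le\frac1{34}\min\Big\{\sqrt{\frac{Mq}p},\sqrt{\frac p{Mq}}\Big\},
 \qquad\text{so}\qquad \xi:=\theta_q+\frac{16}{\sqrt K}\le\frac1{17}.
\end{equation}
Let $Q_\ell=[G_{1\ell}^*\cdots G_{M\ell}^*]$, $\ell\in[K]$. These are independent standard $p\times Mq$ matrices. For complex block-diagonal $\Delta$, not necessarily Hermitian, define the linear map
\[
 T(\Delta)=\frac1{Kp}\sum_{\ell=1}^K\big(Q_\ell BQ_\ell^H-\tr(B)I_p\big),\qquad B=S^{1/2}\Delta S^{1/2}.
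\]
By (\ref{Theta}) and cyclicity of the trace, every $\Omega$ satisfies
\begin{equation}\label{dual}
 \tr\Big(\Big(\Theta(\Omega)-\frac{\tr(\Sigma\Omega)}pS\Big)\Delta\Big)
 =\tr\big(\Sigma^{1/2}\Omega\Sigma^{1/2}\,T(\Delta)\big).
\end{equation}
The map $T$ does not involve $\Omega$, so a bound on $T$ can be used when $\Omega$ depends on the data.

{\it Lemma 4}. With probability at least $1-\frac12q^{2-\tau}$, all block-diagonal $\Delta$ satisfy
\[
 \|T(\Delta)\|_F\le\epsilon_q\|\Delta\|_1+\xi\|\Delta\|_S.\quad\bullet
\]

{\it Proof}. Put $w=\lceil p/L\rceil$, $u=2wL$ and $\eta=16\sqrt{wL/(Kp)}$. Since $p\le wL\le p+L$, (\ref{L}) and (\ref{K}) give
\[
 \eta\le\xi,\qquad p+u\le3wL,\qquad u\le Kp/2 .
\]

{\it Step 1: a fixed $\Delta$}. Let $U$ be standard with $b$ rows, and let $W\ne0$ be fixed. By the singular value decomposition, $\|UW\|_F^2/\|W\|_F^2$ is a convex combination of Gamma$(b,1)$ variables. Each has $u$th moment $b(b+1)\cdots(b+u-1)$, so
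\begin{equation}\label{gamma}
 E\|UW\|_F^{2u}\le\big((b+u)\|W\|_F^2\big)^u .
\end{equation}
Take independent copies $Q'_\ell$ of the $Q_\ell$. The matrices $U_\ell=(Q_\ell+Q'_\ell)/\sqrt2$ and $V_\ell=(Q_\ell-Q'_\ell)/\sqrt2$ are independent and standard, and
\[
 Q_\ell BQ_\ell^H-Q'_\ell B(Q'_\ell)^H=U_\ell BV_\ell^H+V_\ell BU_\ell^H .
\]
Therefore
\[
 E\|Kp\,T(\Delta)\|_F^{2u}
 \le4^uE\Big\|\sum_\ell U_\ell BV_\ell^H\Big\|_F^{2u}
 \le\big(4(p+u)(Kp+u)\|B\|_F^2\big)^u
 \le\big(18\,wLKp\,\|\Delta\|_S^2\big)^u .
\]
The first step uses the inequalities of Jensen and Minkowski. The second applies (\ref{gamma}) conditionally to $[U_1\cdots U_K]$, which has $p$ rows, and then to the vertical stack of the $V_\ell$, which has $Kp$ rows. By Markov's inequality, $\|T(\Delta)\|_F\le\frac12\eta\|\Delta\|_S$ except with probability $(18/64)^u\le e^{-u}$.

{\it Step 2: sparse $\Delta$}. The block-diagonal matrices with at most $w$ nonzero entries are covered by $(Mq^2)^w$ subspaces of real dimension at most $2w$. By comparison of volumes, the $\|\cdot\|_S$ unit sphere of each subspace has a $\frac12$-net of at most $5^{2w}$ points. The norm of a linear map is at most twice its maximum on such a net. Hence $\|T(\Delta)\|_F\le\eta\|\Delta\|_S$ for all these sparse matrices, except with probability
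\[
 (25Mq^2e^{-2L})^w\le\tfrac12q^{2-\tau}.
\]

{\it Step 3: general $\Delta$}. Fix data for which Step 2 succeeds, and let $\Delta\ne0$. Select an entry of $\Delta$ with probability proportional to its modulus. Rescale it by a positive factor to modulus $\|\Delta\|_1$, and set the other entries to zero. Let $\Delta'$ be the average of $w$ independent matrices drawn in this way, and let $E'$ denote expectation over the draws. Then $\Delta'$ has at most $w$ nonzero entries, $E'\Delta'=\Delta$, and $E'\|\Delta'-\Delta\|_F^2\le\|\Delta\|_1^2/w$. Thus
\[
 \|T(\Delta)\|_F\le E'\|T(\Delta')\|_F\le\eta E'\|\Delta'\|_S
 \le\eta\|\Delta\|_S+\frac{\eta\beta_{q,\max}}{\sqrt w}\|\Delta\|_1 .
\]
The last coefficient is at most $\epsilon_q$ by (\ref{L}). $\Box$

{\it Proof of Theorem 3(ii)}. Intersect three events: the one used in part (i), the event (\ref{entry}) for case (ii) at the nonrandom point $\Omega^\diamond$, and the event of Lemma 4. The intersection has probability at least $1-\frac12p^{2-\tau}-q^{2-\tau}$. Put
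\[
 \hat c=\frac{\tr(\Sigma\hat\Omega)}p,\qquad
 \delta=\frac{C_{2p}r_p}p=\frac{68\gamma_r\beta_{p,\max}\theta_p}{\beta_{p,\min}\sqrt p}\le\frac12 .
\]
By the Cauchy--Schwarz inequality, (\ref{sharp}) and $\gamma_r\ge2$,
\[
 |\hat c-1|\le\frac{\beta_{p,\max}}{\sqrt p}\|\hat\Omega-\Omega^\diamond\|_F\le\frac\delta5\le0.1 .
\]
Since $\bar\Gamma(\hat\Omega)=\Gamma^\diamond/\hat c$, it follows that
\begin{equation}\label{scale}
 \|\bar\Gamma(\hat\Omega)-\Gamma^\diamond\|_F\le\delta\|\Gamma^\diamond\|_F .
\end{equation}

By (\ref{first}), $\Sigma^{1/2}\hat\Omega\Sigma^{1/2}=a(I+A)$, where
\[
 1/a=\|c\,\hat\Omega(\Gamma)\|_F\ge1-\|\Omega^\diamond\|\,x\ge\tfrac23 .
\]
Also $|\tr T(\Delta)|\le\frac14\epsilon_q\|\Delta\|_1$, by (\ref{entry}) and (\ref{dual}) at $\Omega^\diamond$. Using (\ref{dual}) at $\hat\Omega$ and then Lemma 4, we obtain
\[
 |\tr((\Theta(\hat\Omega)-\hat cS)\Delta)|
 \le\tfrac32\big(|\tr T(\Delta)|+x\|T(\Delta)\|_F\big)
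 \le\epsilon_q\|\Delta\|_1+\tfrac53x\xi\,\hat c\,\|\Delta\|_S .
\]
So Lemma 3 applies with $\hat c$ in place of $c$ and $\zeta=\frac53x\xi<\frac1{15}$. By (\ref{first}) and (\ref{K}),
\[
 3\zeta=5x\xi\le\tfrac53\theta_q+\tfrac{50}{34}\theta_p\sqrt{Mq/p}.
\]
Since $\sqrt{Mq}\le\beta_{q,\max}\|\Gamma^\diamond\|_F$, (\ref{det}) gives
\[
 \|\hat\Gamma(\hat\Omega)-\bar\Gamma(\hat\Omega)\|_F
 \le\frac{13\theta_q}{\beta_{q,\min}}+\frac{2\gamma_r\theta_p}{\sqrt p}\|\Gamma^\diamond\|_F
 \le\frac{13C_{0q}}{\beta_{q,\min}^2}\,r_q+\delta\|\Gamma^\diamond\|_F .
\]
Adding (\ref{scale}) completes the proof, because $2\delta\|\Gamma^\diamond\|_F=C_{2q}r_p$. $\Box$

\end{document}
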